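# Sampling for Overfitted Bayesian Mixture Models: A Glass Transition in MCMC Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fit a two-component Gaussian mixture, with unknown weight and means, to $n$ samples from a single Gaussian in $\mathbb R^d$, and ask how fast MCMC explores the classical posterior. Let the weight have a $\mathrm{Beta}(ad,ad)$ prior, and let $n$ exceed a polynomial in $d$. We prove a sharp transition at $a=1/2$. Above it, the reflected Metropolis random walk mixes from any warm start in $\mathrm{poly}(d)$ steps. Below it, this walk, the Gibbs sampler and every Metropolis chain with a data-independent proposal need $e^{cd}$ steps from some warm start, however large $n$ is and even with free label switching. The reason is that the posterior is a spin glass, which we solve explicitly. It splits into nearly orthogonal modes, each describing a spurious cluster, and independent posterior draws occupy these modes according to a Chinese restaurant process.

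## 1 Introduction

Bayesian mixtures are routinely fitted with more components than the data require. Rousseau and Mengersen [18] showed that the fate of the spare components depends on the Dirichlet parameter $\alpha$ of the weights and the dimension $d$ of a component. Spare components are emptied when $\alpha<d/2$, and they duplicate true components when $\alpha>d/2$. The first regime is the recommended one. Whether its posterior can be sampled efficiently is a separate question, and Gibbs samplers are reported to stall on overfitted mixtures in high dimension [4].

Several positive results are known for other mixtures. Mou, Ho, Wainwright, Bartlett and Jordan [15] proved that the Reflected Metropolis–Hastings Random Walk (RMRW) mixes in polynomial time on a power posterior of the symmetric two-component model, with no separation condition. They asked whether polynomial mixing extends to classical posteriors and to more general mixtures. Koehler, Lee and Risteski [12] treat the classical posterior of that model in fixed dimension. Kumar, Sarkar, Tian and Zhu [13] give a polynomial-time sampler for $k=o(d)$ components when the true parameter is drawn from the prior, so that no component is spare. In both [15] and [13], a large sample makes the empirical landscape close to the population landscape, whose symmetries are handled by relabeling moves.

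Existing lower bounds concern other situations. Those of Tosh and Dasgupta [20, 21] use specially constructed data sets. Those of Bandeira et al. [2] concern cold starts in regression and tensor models.

We show that once the weight is unknown, MCMC can fail on the simplest data set, a sample from one Gaussian. Neither more data nor relabeling helps.

### 1.1 Contributions

- The statistical threshold $\alpha=d/2$ is also a threshold for MCMC. RMRW mixes in polynomial time above it. Below it, a wide class of chains, including RMRW and the Gibbs sampler, needs exponential time (Theorem 1). Thus the extension sought in [15] fails for these chains in the smallest overfitted mixture.
- For $\alpha\sim ad$ with $a<1/2$, we determine the limiting geometry of the posterior, with explicit constants (Theorem 2).
- For $\alpha=o(d)$, which includes the uniform prior, the Gibbs sampler has exponentially small conductance (Proposition 5).

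In fixed dimension, the Gaussian field that drives our analysis is familiar from likelihood ratio tests of homogeneity [11, 6]. Our starting point is that in high dimension this field is a spherical spin glass, and that the mixture weight is its inverse temperature.

We use the Crisanti–Sommers formula [19, 7], the interpolation bounds of Guerra and Talagrand [10, 17], and the mechanism of Ghirlanda and Guerra [8]. Deducing slow mixing from a gap in the overlap distribution is an idea of Ben Arous and Jagannath [3]. We also use posterior tail bounds based on tests [9] and Lindeberg's method [5]; see [22] for other Gaussian comparisons of posteriors. Unlike in the usual spherical model, the temperature and the radius are here random and selected by the posterior.

### 1.2 Organization and notation

Section 2 describes the model and Section 3 states the main results. Sections 4 and 5 contain the geometric results and the conductance bounds. These are proved in Section 6 and Appendix A. Section 7 discusses open questions.

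**Notation.** Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change from line to line and never depend on $d$ or $n$. The standard Gaussian density on $\mathbb R^d$ is $\varphi$.

## 2 Problem set-up

Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(\mu_*,I_d)$, where $\|\mu_*\|=O(\sqrt d)$. We fit
$$f_\theta=(1-w)\,\varphi(\cdot-\mu_1)+w\,\varphi(\cdot-\mu_2),\qquad \theta=(w,\mu_1,\mu_2).$$
Under the prior, $w\sim\mathrm{Beta}(\alpha,\alpha)$ and $\mu_1,\mu_2\sim\mathcal N(0,\sigma^2I_d)$ are independent, with $\sigma$ fixed. We write $\pi$ for the classical, untempered posterior. Except in Proposition 5, we assume
$$\alpha/d\to a\in(0,\infty),\qquad n\ge d^{\,6+1/a}.\tag{1}$$
There is no upper bound on $n$.

Put $\Delta=\mu_2-\mu_1$, $\bar\mu=(1-w)\mu_1+w\mu_2$ and $\epsilon=\sqrt{d/n}$. We use the coordinates
$$r=\|\Delta\|^2,\qquad t=w/\epsilon,\qquad \zeta=\sqrt n\,(\bar\mu-\mu_*),\qquad x=n^{1/4}\sqrt{w(1-w)}\,\Delta .$$
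Label switching maps $(w,\bar\mu,\Delta)$ to $(1-w,\bar\mu,-\Delta)$ and preserves $\pi$.

Let $\xi(s)=e^s-1-s$. For $a<1/2$, define $q>0$ and $m\in(0,1)$ by
$$\frac{q\,\xi'(q)}{\xi(q)}=\frac1a,\qquad (1-m)\,\frac{-\log(1-m)-m}{m^2}=a.\tag{2}$$
The first left-hand side increases from $2$ to $\infty$. The second equals $\frac12-\sum_{j\ge1}\frac{m^j}{(j+1)(j+2)}$, which decreases from $\frac12$ to $0$. Both solutions therefore exist and are unique. Set
$$\rho=(2-m)q,\qquad \tau=\frac{a}{(1-m)\xi(q)}.$$

## 3 A sharp threshold for MCMC

### 3.1 The algorithms

In the coordinates $y=(w-\frac12,\sqrt n\bar\mu,x)\in\mathbb R^{2d+1}$, label switching is a linear reflection $\mathcal R$. The lazy version of the algorithm of [15], with step size $h$, repeats the following steps.

1. With probability $\frac12$, stay at $y$. Otherwise draw $y'\sim\mathcal N(y,h^2I)$.
2. Replace $y'$ by $\mathcal Ry'$ with probability $\frac12$.
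3. Accept or reject $y'$ by the Metropolis rule for the posterior density of $y$.

Our lower bound covers two classes of $\pi$-invariant kernels $P$. Reversibility is not required.

- $P$ is **oblivious** if it either stays at $\theta$ or moves to a proposal drawn from a kernel $Q(\theta,\cdot)$ that does not depend on the data. RMRW is oblivious for every step size and every fixed parametrization.
- $P$ is **short-range** if, w.h.p., a step $\theta\to\theta'$ started from $\pi$ satisfies $\min_\pm\|\Delta'\pm\Delta\|\le\sqrt{q/2}$ except with probability $e^{-cd}$. The kernel may depend on the data in any way, and the moves of $w$ and $\bar\mu$ are unrestricted.

The Gibbs sampler, which alternately draws the allocations given $\theta$ and $\theta$ given the allocations, is short-range (Section 5.1). So are Metropolized Langevin and Hamiltonian chains whose moves in $\Delta$ are capped at $\sqrt{q/2}$.

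### 3.2 Bounds on the mixing time

A start $\pi^0$ is *$M$-warm* if $\pi^0\le M\pi$. Let $T(\delta)$ be the least $T$ with $d_{\rm TV}(\pi^0P^T,\pi)\le\delta$.

**Theorem 1 (Mixing times).** *Assume (1).*

*(a) Let $a>1/2$. Then w.h.p., for every $M$-warm start and every $\delta\in(0,1)$ with $M/\delta\le e^{d/2}$, RMRW with $h=d^{-2}$ satisfies*
$$T(\delta)\le C\,d^7\,(M/\delta)^4\log(2M/\delta).$$

*(b) Let $a<1/2$, and let $P$ be a mixture or composition of boundedly many oblivious and short-range kernels. For every $\delta>0$ there is a constant $M$ such that, with probability at least $1-\delta-o(1)$, some label-invariant $M$-warm start has*
$$T(1/4)\ge e^{cd}.$$
*The constant $c$ does not depend on $\delta$.*

The proof is completed in Section 6.2.3.

### 3.3 Geometric intuition

Roughly speaking, the data only force $w\sqrt{\xi(r)}\lesssim\epsilon$. The prior mass of this constraint at squared separation $r$ is proportional to $r^{d/2}\xi(r)^{-\alpha/2}$.

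If $a>1/2$, this mass grows as $r\to0$. The likelihood then sees only the sample mean and covariance, and the landscape is benign. If $a<1/2$, the mass peaks at $r$ of order one, where empirical moments of all orders contribute. Increasing $n$ merely shrinks $w$, and the random part of the log-likelihood remains of order $d$.

The next theorem describes the outcome. Let $\theta^1,\theta^2,\dots$ be independent draws from $\pi$, labeled so that $w\le1/2$, and let $R_{ij}=\langle\Delta^i,\Delta^j\rangle$.

**Theorem 2 (Structure of the posterior).** *Assume (1) with $a<1/2$.*

*(a) For each $\eta>0$ there is $c>0$ such that, w.h.p., the inequalities*
$$|t^1-\sqrt\tau|\le\eta,\qquad |R_{11}-\rho|\le\eta,\qquad \operatorname{dist}(R_{12},\{0,q\})\le\eta$$
*hold with posterior probability at least $1-e^{-cd}$.*

*(b) Under the joint law of the data and the draws, $(R_{ij})_{i\ne j}$ converges in finite-dimensional distributions to $(q\mathbf 1\{i\sim j\})_{i\neq j}$. Here $\sim$ is the Chinese restaurant partition in which draw $\ell+1$ joins a given block of size $k$ with probability $(k-m)/\ell$.*

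For $a=1/4$ we have $q\approx3.59$ and $m\approx0.80$. Two draws then report the same nonexistent cluster, with cosine about $0.84$, one time in five. Otherwise they report orthogonal clusters.

### 3.4 Proof sketch

**Step 1.** Explicit tests confine the posterior to a window. The window is different on the two sides of $a=1/2$.

**Step 2.** For $a<1/2$, we replace the log-likelihood on the window by a Gaussian field. We solve the resulting model and exclude every overlap other than $0$ and $q$. This gives a bottleneck between sets of constant mass.

**Step 3.** For $a>1/2$, the log-likelihood on the window is a quartic polynomial up to $o(1)$. On half of the window, a change of variables makes this polynomial concave. The reflection joins the two halves.

## 4 Geometric results

From now on we translate by $\mu_*$, so that $X_i\sim\mathcal N(0,I_d)$. Define
$$\mathcal L(\theta)=\prod_i\frac{f_\theta(X_i)}{\varphi(X_i)},\qquad \lambda(\theta)=(w(1-w))^{\alpha-1}e^{-(\|\mu_1+\mu_*\|^2+\|\mu_2+\mu_*\|^2)/2\sigma^2}.$$
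Then $\pi$ is proportional to the measure $dZ=\mathcal L\lambda\,dw\,d\zeta\,d\Delta$.

### 4.1 Tail bounds

The two windows and their reference masses are
$$\Theta_K=\{0<t\le K,\ K^{-1}\le r\le K,\ \|\zeta\|\le K\sqrt d\},\qquad V=\epsilon^\alpha d^{-d/2},$$
$$\Omega_K=\{K^{-1}\le w\le1-K^{-1},\ \|x\|^2\le K\sqrt d,\ \|\zeta\|\le K\sqrt d\},\qquad V'=(\epsilon/d)^{d/2}.$$

**Lemma 1.** *For every $\kappa>0$ and every sufficiently large constant $K$, the following holds w.h.p. If $a<1/2$, then $Z(\{w\le\frac12\}\setminus\Theta_K)\le e^{-\kappa d}V$. If $a>1/2$, then $Z(\Omega_K^c)\le e^{-\kappa d}V'$.*

This is proved in Section 6.1.1.

### 4.2 From the sample posterior to a spin glass

Let $H$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance $\xi(\langle\Delta,\Delta'\rangle)$, and let $g\sim\mathcal N(0,I_d)$ be independent of it. Define $\tilde Z$ on $\Theta_K$ by replacing $\log\mathcal L$ with
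$$\langle\zeta,g\rangle-\tfrac12\|\zeta\|^2+\sqrt d\,tH(\Delta)-\tfrac d2t^2\xi(r).\tag{3}$$

**Lemma 2.** *Fix $K,\ell,k$. Let $h_1,\dots,h_k:\Theta_K^\ell\to[0,1]$ be deterministic and not a.e. zero. Put $Y_j=\log\int h_j\,dZ^{\otimes\ell}$, and define $\tilde Y_j$ likewise from $\tilde Z$. If the derivatives of $\Psi:\mathbb R^k\to\mathbb R$ of orders one to three are bounded by one, then*
$$|\mathbb E\Psi(Y)-\mathbb E\Psi(\tilde Y)|\le C(K,\ell,k)\,d^{3/2}/\sqrt n .$$

This is proved in Section 6.1.2. Posterior averages on $\Theta_K$ have the form $e^{Y_1-Y_2}$. Hence their limiting expectations transfer from $\tilde Z$ to $Z$. Taking smooth step functions for $\Psi$, so do high-probability bounds on the exponential scale.

Uniformly on $\Theta_K$,
$$\lambda\,dw=(1+o(1))\,\epsilon^\alpha e^{-\|\mu_*\|^2/\sigma^2}\,t^{\alpha-1}\lambda_0(\Delta)\,dt,\qquad \lambda_0(\Delta)=e^{-(r+2\langle\Delta,\mu_*\rangle)/2\sigma^2}=e^{O(\sqrt d)}.\tag{4}$$
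Up to a factor $1+o(1)$, the normalized $\tilde Z$ is thus a product. One factor is a law for $\zeta$ that depends only on $g$. The other is $\nu\propto\lambda_0\nu_0$, where, on $(0,K]\times\{K^{-1}\le r\le K\}$,
$$\nu_0(dt,d\Delta)=\mathcal Z^{-1}\Big(\frac d{2\pi}\Big)^{d/2}t^{\alpha-1}e^{\sqrt d\,tH(\Delta)-\frac d2t^2\xi(r)}\,dt\,d\Delta .$$

### 4.3 Solution of the spin glass

Let $a<1/2$ and $K>\max(\sqrt\tau,\rho,1/\rho)$. Put $\phi=1-a-\frac1m\log(1-m)+\log((1-m)q)$.

**Proposition 1.** *In probability, $\frac2d\log\mathcal Z\to a\log\tau+\phi$. For each $\eta>0$, w.h.p. $\nu_0(|t-\sqrt\tau|+|r-\rho|>\eta)\le e^{-cd}$.*

**Proposition 2.** *For each $\eta>0$, w.h.p. $\nu_0^{\otimes2}(\operatorname{dist}(R_{12},\{0,q\})>\eta)\le e^{-cd}$.*

These are proved in Sections 6.1.3 and 6.1.4. Theorem 2 is deduced from them in Section 6.1.5.

## 5 Bounds on the conductance

Write $\mathcal F_P(S)=\int_SP(\theta,S^c)\,d\pi$. The $s$-conductance of $P$ is
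$$\Phi_s=\inf\{\mathcal F_P(S)/(\pi(S)-s):s<\pi(S)\le\tfrac12\}.$$

### 5.1 Below the threshold

Given a reference point $\theta^0$, define the label-invariant set $S(\theta^0)=\{\theta:|\langle\Delta,\Delta^0\rangle|>q/2\}$.

**Proposition 3.** *If $a<1/2$ and $P$ is oblivious or short-range, then w.h.p. $\int\mathcal F_P(S(\theta^0))\,\pi(d\theta^0)\le e^{-cd}$.*

**Lemma 3.** *Fix $K,\eta>0$, and let $\alpha=O(d)$ and $n\ge d^6$. For large $d$ and any data, a Gibbs step started from $\pi$ has both $\min(w,1-w)\ge\epsilon/K$ and $\|\Delta'-\Delta\|>\eta$ with probability at most $e^{-c\sqrt n}$.*

The proofs are in Section 6.2.1 and Appendix A.1. Lemma 3 and Theorem 2(a) show that the Gibbs sampler is short-range.

### 5.2 Above the threshold

Let $W=\sqrt n\,(\frac1n\sum_iX_iX_i^\top-I_d)$.

**Lemma 4.** *Fix $K$. Then w.h.p. $\|\sqrt n\bar X\|+\|W\|_{\rm op}\le C\sqrt d$ and, uniformly on $\Omega_K$,*
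$$\log\mathcal L=\langle\zeta,\sqrt n\bar X\rangle-\tfrac12\|\zeta\|^2+\tfrac12x^\top Wx-\tfrac14\|x\|^4+o(1).$$

**Proposition 4.** *If $a>1/2$, then w.h.p. RMRW with $h=d^{-2}$ has $\Phi_s\ge cs^2d^{-7/2}$ for all $s\in[2e^{-d},\frac12)$.*

The proofs are in Appendix A.2 and Section 6.2.2.

### 5.3 Sparse priors

For smaller $\alpha$ we obtain a bottleneck around a set whose mass may be tiny. This bounds the spectral gap and the mixing time from the worst start.

**Proposition 5.** *Suppose that $\alpha=o(d)$ is bounded away from zero and that $n\ge d^6$. Then w.h.p. there is a label-invariant set $S$ with $0<\pi(S)\le\frac12$ for which the Gibbs sampler has $\mathcal F_P(S)\le e^{-d}\pi(S)$.*

The proof is in Appendix A.3.

## 6 Proofs

### 6.1 Proofs of the geometric results

#### 6.1.1 Proof of Lemma 1

Constants in this proof do not depend on $K$.

*The tests.* Let $n'=\lfloor n/2\rfloor$ and $Y_i=(X_{2i}-X_{2i-1})/\sqrt2$. Take a $\frac12$-net of the unit sphere with at most $5^d$ points. For $v$ in the net and integers $j\ge1$, put
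$$N_{v,j}=\#\{i\le n':|\langle v,Y_i\rangle|\ge j\},\qquad p_j=\mathbb P(|\mathcal N(0,1)|\ge j)\le e^{-j^2/2}.$$
Let $\mathcal E$ be the event that $\|\sqrt n\bar X\|\le2\sqrt d$ and that $\sqrt{N_{v,j}}\le\sqrt{n'p_j}+2\sqrt{dj}$ for all $v,j$. For a binomial $N$, Chernoff's inequality bounds each tail of $\sqrt N-\sqrt{\mathbb EN}$ beyond $z$ by $e^{-z^2}$. So $\mathcal E$ holds w.h.p.

We have $\mathbb E[\mathbf 1_{\mathcal E}\mathcal L(\theta)]=\mathbb P_\theta(\mathcal E)$. By Markov's inequality, it suffices to bound integrals of $\mathbb P_\theta(\mathcal E)\lambda$. By symmetry take $w\le\frac12$, where $\lambda\le2w^{\alpha-1}e^{-r/4\sigma^2}$.

*Their power.* Choose $v$ with $\langle v,\Delta\rangle/\sqrt2\ge\sqrt r/2$, and let $j=\max(1,\lfloor\sqrt r/2\rfloor)$. Under $\mathbb P_\theta$, the variable $\langle v,Y_i\rangle$ is a standard Gaussian, shifted by $\pm\langle v,\Delta\rangle/\sqrt2$ with probability $2w(1-w)\ge w$. Hence $N_{v,j}$ has success probability at least $p_j+z$, where $z=cw\min(r,1)$.

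Write $z=y(\sqrt{p_jdj/n}+dj/n)$. For $y\ge1$,
$$n'(\sqrt{p_j+z}-\sqrt{p_j})^2\ge cn\min(z^2/p_j,\,z)\ge c\,y\,dj .$$
Consequently, for every $y$, the constraint on $N_{v,j}$ holds with probability at most $e^{4d-cyd}$.

Under $\mathbb P_\theta$ we can write $\sqrt n\bar X=\zeta+G+U\Delta$. Here $G\sim\mathcal N(0,I_d)$, the variable $\sqrt n\,U$ is a centered binomial, and the law of $(G,U,(Y_i))$ does not involve $\zeta$. The ball of radius $2\sqrt d$ has volume at most $C^d$, so Fubini's theorem gives
$$\int\mathbb P_\theta(\mathcal E)\,d\zeta\le C^de^{-cdw/\omega(r)},\qquad \omega(r)=\epsilon\,r^{-1}e^{-cr}+\epsilon^2\sqrt r.\tag{5}$$
For $r\le K$, the Gaussian and Hoeffding tail bounds also give
$$\int_{\|\zeta\|>K\sqrt d}\mathbb P_\theta(\mathcal E)\,d\zeta\le C^d\,\mathbb P\big(\|G+U\Delta\|\ge(K-2)\sqrt d\big)\le C^de^{-cKd}.\tag{6}$$

*Integration.* Integrating (5) against $w^{\alpha-1}dw$ gives at most $C^d\omega(r)^\alpha$. In polar coordinates, the set $\{r\in J\}$ therefore contributes at most
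$$C^dV\Big[\int_Jr^{d/2-\alpha-1}e^{-c\alpha r}\,dr+(d^{2+d/\alpha}/n)^{\alpha/2}\Big].\tag{7}$$
For the last term we used $\int\|\Delta\|^\alpha e^{-r/4\sigma^2}d\Delta\le C^dd^{\alpha/2}$. By (1), that term is at most $d^{-\alpha}$.

Let $a<1/2$. For $J=[1/K_0,K_0]^c$ and $K_0$ large, (7) is at most $e^{-2\kappa d}V$. On the remaining radii, (5) gives the same bound for $\{t>K\}$ once $K$ is large in terms of $K_0$. Finally, (6) bounds the contribution of $\{t\le K,\ \|\zeta\|>K\sqrt d\}$ by $K^{Cd}e^{-cKd}V$.

Let $a>1/2$. By (7), the set $\{r>1\}$ contributes at most $C^dV=C^d\epsilon^{\alpha-d/2}V'$, which is negligible. For $r\le1$, the bound (5) is at most $C^de^{-cdwr/\epsilon}$, whose integral in $\Delta$ is at most $C^dw^{-d/2}V'$. Thus $\{w<1/K\}$ contributes at most $C^dK^{-(\alpha-d/2)}V'$, and $\{wr>K\epsilon\}$ contributes at most $C^de^{-cKd}V'$. On what remains, (6) bounds the contribution of $\{\|\zeta\|>K\sqrt d\}$ by $K^{Cd}e^{-cKd}V'$. ∎

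#### 6.1.2 Proof of Lemma 2

All estimates hold uniformly on $\Theta_K$, in every fixed $L^p(\varphi)$. Since $w$ and $\|\mu_1\|$ are $O(\epsilon)$,
$$D:=\frac{f_\theta(X)}{\varphi(X)}-1=\langle\bar\mu,X\rangle+w\big(e^{\langle\Delta,X\rangle-r/2}-1-\langle\Delta,X\rangle\big)+O(\epsilon^2).$$
Also $1+D\ge\frac12e^{\langle\mu_1,X\rangle-\|\mu_1\|^2/2}$. So $u_\theta=\log(1+D)$ satisfies $u_\theta=D-D^2/2+O(\epsilon^3)$, $u_\theta=O(\epsilon)$ and $e^{|u_\theta|}=O(1)$. Since $\mathbb ED=0$, we obtain
$$\mathbb Eu_\theta=-\frac{\Gamma(\theta,\theta)}{2n}+O(\epsilon^3),\qquad \mathbb Eu_\theta u_{\theta'}=\frac{\Gamma(\theta,\theta')}n+O(\epsilon^3),$$
where $\Gamma(\theta,\theta')=\langle\zeta,\zeta'\rangle+d\,tt'\xi(\langle\Delta,\Delta'\rangle)$. The field (3) is a sum of $n$ i.i.d. Gaussian fields with the same bounds and moments.

Exchange the summands one at a time. Multiply the summand being exchanged by $s\in[0,1]$, and put $\bar u=u_{\theta^1}+\dots+u_{\theta^\ell}$. Then $Y_j(s)=Y_j(0)+\log\langle e^{s\bar u}\rangle_j$, where the probability average $\langle\cdot\rangle_j$ is independent of $u$.

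The first two derivatives of $\Psi(Y(s))$ at $s=0$ are bounded combinations of averages of $u_\theta$ and $u_\theta u_{\theta'}$. Their expectations for the two summands thus agree up to $O(\epsilon^3)$. By the Hölder and Jensen inequalities, the third derivative is at most
$$C\sum_j\langle|\bar u|^3e^{|\bar u|}\rangle_j\,\langle e^{|\bar u|}\rangle_j$$
in absolute value. This has expectation $O(\epsilon^3)$ by Cauchy–Schwarz. The total error is $O(n\epsilon^3)$. ∎

#### 6.1.3 Proof of Proposition 1

Let $\mathcal W(t,r)\,dr$ be the image of $(d/2\pi)^{d/2}e^{\sqrt d\,tH(\Delta)-\frac d2t^2\xi(r)}d\Delta$ under $\Delta\mapsto r$. We use the Crisanti–Sommers formula ([7, Theorem 1] and [19, Theorem 4.1]). Rescaled to the sphere of radius $\sqrt r$ and combined with Gaussian concentration, it states that $\frac2d\log\mathcal W(t,r)\to\inf_\mu\mathcal C(\mu)$ in probability, where
$$\mathcal C(\mu)=1-t^2\!\int\xi\,d\mu+\int_0^{\hat s}\frac{ds}{\chi(s)}+\log(r-\hat s),\qquad \chi(s)=\int_s^r\mu([0,s'])\,ds'.$$
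The infimum is over probability measures $\mu$ supported in some $[0,\hat s]$ with $\hat s<r$.

Expand $H$ into homogeneous polynomials and use the usual net bound on the norms of Gaussian tensors. This gives, w.h.p.,
$$\sup_{r\le K}(|H|+\|\nabla H\|)\le C\sqrt d.\tag{8}$$
Hence the convergence is uniform on $[0,K]\times[1/K,K]$. By Laplace's method, it suffices to show that $a\log t^2+\inf\mathcal C$ is maximized only at $(\sqrt\tau,\rho)$, with value $a\log\tau+\phi$.

*Upper bound.* Put $s=r/(2-m)$ and take $\mu=m\delta_0+(1-m)\delta_s$. Then
$$\mathcal C(\mu)=1-z-\tfrac1m\log(1-m)+\log((1-m)s),\qquad z=(1-m)t^2\xi(s).$$
Up to a constant, $a\log t^2+\mathcal C(\mu)$ equals $(a\log z-z)+(\log s-a\log\xi(s))$. By (2), its unique maximum is at $z=a$ and $s=q$, that is, at $(\sqrt\tau,\rho)$. There $\mathcal C(\mu)=\phi$.

*Equality at $(\sqrt\tau,\rho)$.* Put $\Xi=\tau\xi$, so that
$$\Xi(q)=\frac a{1-m},\qquad A_0:=\Xi'(q)=\frac1{(1-m)q}=\frac1{\rho-q}.$$
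For $\mu=m\delta_0+(1-m)\delta_q$ we have $\chi(s)=\min(q-ms,\rho-s)$. Define $\psi$ on $[0,\rho)$ by $\psi''=\Xi''-\chi^{-2}$ and $\psi(0)=\psi'(0)=0$. For $s\le q$,
$$\psi'(s)=\Xi'(s)-\frac s{q\chi(s)},\qquad \psi(s)=\Xi(s)+\frac s{mq}+\frac1{m^2}\log\frac{\chi(s)}q.\tag{9}$$
For $s\ge q$, we have $\psi'(s)=\Xi'(s)-1/(\rho-s)$.

By (2), $\psi(q)=\psi'(q)=0$. Rolle's theorem then gives two zeros of $\psi''$ in $(0,q)$. The function $\psi''$ has the sign of $\chi(s)-\tau^{-1/2}e^{-s/2}$, which is strictly concave. So it has no other zeros, and its signs are $-,+,-$. Therefore
$$\psi<0\ \text{ on }(0,\rho)\setminus\{q\},\qquad \psi'<0\ \text{ on }(q,\rho).\tag{10}$$
The functional $\mathcal C$ is convex. Its derivative at $\mu$ toward any $\mu'$ is $-\int\psi\,d(\mu'-\mu)$, which is nonnegative by (10). So $\mu$ is a minimizer. ∎

#### 6.1.4 Proof of Proposition 2

Fix $s\in[-\rho,\rho]\setminus\{0,q\}$. Let $E$ be the set of pairs for which $|R_{11}-\rho|$, $|R_{22}-\rho|$ and $|R_{12}-s|$ are at most $\eta$. Put $Y=\sqrt{d\tau}\,(H(\Delta^1)+H(\Delta^2))$ and
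$$I=\Big(\frac d{2\pi}\Big)^d\int_Ee^{Y-\frac d2\Xi(R_{11})-\frac d2\Xi(R_{22})}=e^{d\,\Xi(s)+O(\eta d)}\Big(\frac d{2\pi}\Big)^d\int_Ee^{Y-\frac12\operatorname{Var}Y}.$$
We show that $\frac2d\mathbb E\log I\le\mathcal P+O(\eta)$ for some $\mathcal P<2\phi$ that does not depend on $\eta$.

This suffices. Indeed, $\log I$ concentrates on the scale $\sqrt d$. By (8), moving $t^1,t^2$ within $\eta$ of $\sqrt\tau$ changes it by $O(\eta d)$. Proposition 1 then shows that a neighborhood of $s$ has exponentially small mass, and compactness finishes the proof.

*The interpolation bound.* We use two standard facts.

- Kahane's inequality: $\mathbb E\log\int e^{G-\frac12\operatorname{Var}G}$ does not increase when the covariance of the centered Gaussian field $G$ increases pointwise.
- Ruelle's cascades [16, Theorem 2.9]: for $0<m_1<m_2<1$ there are random probability weights $(v_{ij})_{i,j\ge1}$ such that, for i.i.d. marks $\omega_i,\omega_{ij}$ independent of the weights and for positive $F$,
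$$\mathbb E\log\sum v_{ij}F(\omega_i,\omega_{ij})=\frac1{m_1}\log\mathbb E_{\omega_1}\big(\mathbb E_{\omega_{11}}F^{m_2}\big)^{m_1/m_2},$$
whenever the right side is finite.

Let $\varsigma=\operatorname{sign}s$, $A=|\Xi'(s)|$ and $\Delta_\pm=(\Delta^1\pm\varsigma\Delta^2)/\sqrt2$. Let $\Xi^*$ be the Legendre transform of $\Xi$, which is convex and nonnegative on all of $\mathbb R$. Define
$$y_1=z_1=\min(A,A_0),\quad y_2=\max(A,A_0),\quad z_2=A,\quad \vartheta_k=2\Xi^*(y_k)+2\Xi^*(\varsigma z_k).$$
Define $b_k^\pm\ge0$ by $b_1^\pm=y_1\pm z_1$ and $b_1^\pm+b_2^\pm=y_2\pm z_2$.

The covariance of $Y$ at two pairs is $d\sum_{i,j}\Xi(\langle\Delta^i,\Delta'^j\rangle)\ge0$. Apply $\Xi(R)\ge yR-\Xi^*(y)$, with slope $y_k$ when $i=j$ and slope $\varsigma z_k$ otherwise. For $k=1,2$, the covariance is then at least
$$d\sum_\pm(y_k\pm z_k)\langle\Delta_\pm,\Delta'_\pm\rangle-d\,\vartheta_k .$$
Hence, on $E\times\mathbb N^2$, the first of the following fields has the larger covariance:
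$$Y+\sqrt{d\,\vartheta_1}\,g_i+\sqrt{d(\vartheta_2-\vartheta_1)}\,g_{ij},\qquad \sqrt d\sum_\pm\Big\langle\sqrt{b_1^\pm}\,g^\pm_i+\sqrt{b_2^\pm}\,g^\pm_{ij},\,\Delta_\pm\Big\rangle .$$
All the $g$'s are independent standard Gaussian scalars or vectors.

Apply both facts with the reference measure $d\Delta^1d\Delta^2\,v_{ij}$. On $E$ we have $\|\Delta_\pm\|^2=\rho\pm|s|+O(\eta)$. In the second model, we may therefore change the coefficient of $-\frac d2\|\Delta_\pm\|^2$ to any $L_\pm$ at an explicit cost, and then integrate over all of $\mathbb R^d$. The resulting Gaussian integrals are evaluated with
$$\frac1k\log\mathbb E\,e^{k\|h+\sqrt b\,g\|^2/2L}=\frac d{2k}\log\frac L{L-kb}+\frac{\|h\|^2}{2(L-kb)}.$$
For $L_\pm>m_1b_1^\pm+m_2b_2^\pm$, we obtain $\frac2d\mathbb E\log I\le\mathcal P+O(\eta)$, where
$$\mathcal P=2\Xi(s)+(1-m_1)\vartheta_1+(1-m_2)(\vartheta_2-\vartheta_1)+\sum_\pm\mathcal G(\rho\pm|s|,b_1^\pm,b_2^\pm,L_\pm),$$
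$$\mathcal G(r,b_1,b_2,L)=(L-b_1-b_2)r-\log L+\frac1{m_2}\log\frac L{L-m_2b_2}+\frac1{m_1}\log\frac{L-m_2b_2}{L-m_2b_2-m_1b_1}.$$

*A reference choice.* Take $L_\pm=y_2$ and $m_1=m/2$. Take $m_2=m$ if $A\le A_0$, and $m_2=\frac12$ otherwise. In both cases,
$$\sum_\pm\mathcal G=-2A|s|-2\log A_0-\tfrac2m\log(1-m).$$
Moreover $\Xi(s)-A|s|=-\Xi^*(\varsigma A)$ and $(1-m)\Xi^*(A_0)=1-a$. Writing $D(y)=\Xi^*(\varsigma y)-\Xi^*(y)$, we get
$$\mathcal P-2\phi=\begin{cases}-mD(A),&A\le A_0,\\ (1-m)D(A_0)-D(A),&A>A_0.\end{cases}$$

If $s<0$, then $A<\tau$, $D(0)=0$ and $D'(y)=-\log(1-y^2/\tau^2)>0$ on $(0,\tau)$. So $\mathcal P<2\phi$.

If $s>0$, then $\mathcal P=2\phi$. The reference choice is interior to the allowed parameter region, so it is enough to find one nonzero partial derivative of $\mathcal P$.

*The case $s>q$.* Here $\partial\mathcal P/\partial L_-=\rho-s-1/A$. This is negative by (10) when $s<\rho$, and trivially when $s=\rho$.

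*The case $0<s<q$.* Put $L'=A_0-m(A_0-A)=1/q+mA$. Then
$$\frac{\partial\mathcal P}{\partial L_-}=\frac1m\Big(\chi(s)-\frac1{L'}\Big),\qquad \frac{\partial\mathcal P}{\partial m_1}=-4\Xi^*(A)-\frac4{m^2}\log(qL')+\frac{4Aq}m .$$
If the first derivative vanishes, then $L'=1/\chi(s)$ and $A=s/(q\chi(s))$. By (9), the second derivative is then $4\psi(s)$, which is nonzero by (10). ∎

#### 6.1.5 Proof of Theorem 2

*(a)* By (4), the exponential bounds in Propositions 1 and 2 also hold for $\nu$. Lemma 2 transfers them to $\pi(\cdot\mid\Theta_K)$.

The integral over $\zeta$ in $\tilde Z$ is at least $C^{-d}$, by Jensen's inequality. So Proposition 1 and Lemma 2 give $Z(\Theta_{K_1})\ge C^{-d}V$ w.h.p. for one fixed $K_1$. Lemma 1 then provides $K\ge K_1$ with $\pi(\Theta_K\mid w\le\frac12)\ge1-e^{-d}$ w.h.p. This proves (a).

*(b)* By the same transfer, we may draw from $\nu$. Write $\langle\cdot\rangle$ for averages over independent draws. Let $\kappa(t)$ be smooth, supported in $(0,K)$ and equal to one near $\sqrt\tau$. Let $h$ be a bounded function of $\Delta^1,\dots,\Delta^\ell$. Integration by parts in $t^1$ gives
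$$\big\langle h\,\kappa(t^1)\big[\alpha+\sqrt d\,t^1H(\Delta^1)-d\,(t^1)^2\xi(R_{11})\big]\big\rangle=-\langle h\,t^1\kappa'(t^1)\rangle=O(1).$$
After taking expectations, Gaussian integration by parts replaces $\sqrt d\,t^1H(\Delta^1)$ by
$$d\sum_{j\le\ell}t^1t^j\xi(R_{1j})-d\,\ell\,t^1t^{\ell+1}\xi(R_{1,\ell+1}).$$
Dividing by $d$ and using $t^j\to\sqrt\tau$, we find
$$\mathbb E\Big\langle h\Big[a+\sum_{j=2}^\ell\Xi(R_{1j})-\ell\,\Xi(R_{1,\ell+1})\Big]\Big\rangle\to0.\tag{11}$$
These are identities of Ghirlanda–Guerra type. Here the power-law prior on the weight supplies them, with no perturbation of the model.

Any subsequential limit of $(R_{ij})$ is an exchangeable positive semidefinite array with off-diagonal entries in $\{0,q\}$. By the Dovbysh–Sudakov theorem [16, Theorem 1.7], $R_{ij}=\langle v_i,v_j\rangle$ for $i\ne j$, where the $v_i$ are i.i.d. from a random measure on a Hilbert space. All inner products and squared norms on its support lie in $\{0,q\}$. Hence $R_{ij}=q$ exactly when $v_i=v_j\ne0$, and this defines a partition.

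Suppose that the block of $1$ among the first $\ell$ draws has size $k$. Since $a=(1-m)\Xi(q)$, identity (11) says that draw $\ell+1$ joins this block with conditional probability $((1-m)+(k-1))/\ell$. By exchangeability, this determines the limit. ∎

### 6.2 Proofs related to mixing

#### 6.2.1 Proof of Proposition 3

Let $(\theta,\theta')$ be a stationary step, independent of $\theta^0\sim\pi$. By stationarity, the integral to be bounded is the probability that $\theta\notin S(\theta^0)$ and $\theta'\in S(\theta^0)$.

Since $q<\rho<2q$, we can fix $\eta<q/8$ with $[\rho-\eta,\rho+\eta]\subset[q,2q]$ and $(q-2\eta)/\sqrt{\rho+\eta}>\sqrt{q/2}$. Apply Theorem 2(a) to the pairs $(\theta,\theta^0)$ and $(\theta',\theta^0)$. Outside an event of probability $e^{-cd}$, all three squared norms are within $\eta$ of $\rho$, and entering $S(\theta^0)$ requires
$$|\langle\Delta,\Delta^0\rangle|\le\eta,\qquad|\langle\Delta',\Delta^0\rangle|\ge q-\eta.\tag{12}$$
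This forces $\min_\pm\|\Delta'\pm\Delta\|>\sqrt{q/2}$, which settles the short-range case.

For an oblivious kernel, let $h(\theta,\theta^0)$ be the probability that (12) and the three norm bounds hold when $\theta'\sim Q(\theta,\cdot)$. Average $h$ over the two labelings of $\theta$. It is a deterministic function. By Lemma 2, (4) and Markov's inequality, it suffices to bound its expectation in the Gaussian model with $\nu_0$ in place of $\nu$.

In that model, the averaged law of $(t,\Delta,\Delta^0)$ is invariant under simultaneous rotations and independent of $\zeta$. Condition on $\theta$, $\theta'$, $\|\Delta^0\|$ and $\langle\Delta,\Delta^0\rangle$. The component of $\Delta^0$ orthogonal to $\Delta$ then has a uniform direction. The parallel component contributes at most $\sqrt2\eta$ to $\langle\Delta',\Delta^0\rangle$. So (12) requires a uniform direction in $\mathbb R^{d-1}$ to have absolute cosine at least $\frac14$ with a fixed vector. This has probability at most $e^{-cd}$. ∎

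#### 6.2.2 Proof of Proposition 4

Lemma 4 gives $Z(\Omega_3)\ge C^{-d}V'$. By Lemma 1, we can then fix $K$ so that $\Omega=\Omega_K$ has $\pi(\Omega)\ge1-e^{-d}$. On $\Omega_{2K}$, the Gaussian prior is constant up to a factor $1+o(1)$. Including the Jacobian of $\Delta\mapsto x$, the posterior density there is proportional to
$$(1+o(1))\,(w(1-w))^{\alpha-1-d/2}\exp\Big(\langle\zeta,\sqrt n\bar X\rangle-\tfrac12\|\zeta\|^2+\tfrac12x^\top Wx-\tfrac14\|x\|^4\Big).\tag{13}$$

*Isoperimetry on a half.* Diagonalize $W$, with eigenvalues $l_1\ge\dots\ge l_d$. The density (13) varies by a bounded factor as $x_1$ ranges over $[-d^{-1/4},d^{-1/4}]$. Hence, for $\eta=csd^{-1/4}$, the set $\Omega_+=\Omega\cap\{x_1\ge\eta\}$ satisfies $\pi(\Omega_+\cup\mathcal R\Omega_+)\ge1-s$.

On $\Omega_+$, replace the coordinate $x_1$ by $z=\|x\|^2$. The image is convex, because the constraint becomes $\|x_{-1}\|^2+\eta^2\le z\le K\sqrt d$. It has diameter $O(\sqrt d)$, and the inverse map is $O(d^{1/4}/\eta)$-Lipschitz. Moreover
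$$\tfrac12x^\top Wx-\tfrac14\|x\|^4=\tfrac12l_1z-\tfrac14z^2-\tfrac12\sum_{i\ge2}(l_1-l_i)x_i^2$$
is concave, and $\alpha-1-d/2\ge0$. The new density is thus log-concave up to a bounded factor and the Jacobian $1/(2x_1)$. The Jacobian varies by a factor $O(d^{1/4}/\eta)$.

For a log-concave measure $\mu$ on a convex set of diameter $D$, every partition into three sets satisfies $\mu(S_3)\ge D^{-1}\operatorname{dist}(S_1,S_2)\min_{j\le2}\mu(S_j)$ [14]. It follows that every partition of $\Omega_+$ with $\operatorname{dist}(S_1,S_2)\ge h$ satisfies
$$\pi(S_3)\ge\gamma\min_{j\le2}\pi(S_j),\qquad \gamma=c\,h\eta^2/d\ge cs^2d^{-7/2}.\tag{14}$$

*Conductance.* The density (13) changes by a bounded factor over distances $1/d$. From $\Omega$, proposals of at most that length, and their reflections, are therefore accepted with probability at least $c$. So there is $c_1>0$ with $d_{\rm TV}(P(y,\cdot),P(y',\cdot))\le1-c_1$ whenever $y,y'\in\Omega$ and either $\|y-y'\|\le h$ or $y'=\mathcal Ry$.

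Given a set $S$, define
$$S_1=\{y\in S\cap\Omega:P(y,S^c)<c_1/2\},\qquad S_2=\{y\in S^c\cap\Omega:P(y,S)<c_1/2\},$$
and $S_3=\Omega\setminus(S_1\cup S_2)$. Then $\mathcal F_P(S)\ge c_1\pi(S_3)/4$ and $\operatorname{dist}(S_1,S_2)\ge h$. Also $\mathcal RS_j\subset S_j\cup S_3$ for $j=1,2$.

By (14), some $j\le2$ has $\pi(S_j\cap\Omega_+)\le\pi(S_3)/\gamma$. By symmetry, $\pi(S_j\cap\mathcal R\Omega_+)\le\pi(S_j\cap\Omega_+)+\pi(S_3)$. Thus
$$\min(\pi(S),\pi(S^c))\le s+(2+2/\gamma)\,\pi(S_3),$$
which gives $\Phi_s\ge c\gamma$. ∎

#### 6.2.3 Proof of Theorem 1

*(a)* A lazy reversible chain with an $M$-warm start satisfies $d_{\rm TV}(\pi^0P^T,\pi)\le Ms+M(1-\Phi_s^2/2)^T$ [14]. Take $s=\delta/2M$ and apply Proposition 4.

*(b)* The flow $\mathcal F_P$ is linear under mixtures and subadditive under compositions, so the conclusion of Proposition 3 holds for $P$.

By Theorem 2(b), the $\ell$-th moment of $\pi(S(\theta^0))$, taken over the data and $\theta^0\sim\pi$, tends to $\prod_{j\le\ell}(j-m)/j$. So $\pi(S(\theta^0))$ converges in law to $\mathrm{Beta}(1-m,m)$. Choose $p>0$ so that this law gives mass less than $\delta/2$ to $[p,1-p]^c$. With probability at least $1-\delta-o(1)$, at least half of the points $\theta^0$ then have $\pi(S(\theta^0))\in[p,1-p]$.

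By Proposition 3, one of these points also has $\mathcal F_P(S(\theta^0))\le2e^{-cd}$. Let $S$ be the lighter of $S(\theta^0)$ and its complement; the two have the same flow. The start $\pi(\cdot\mid S)$ is label-invariant and $(1/p)$-warm. From it, the chain leaves $S$ within $T$ steps with probability at most $2Te^{-cd}/p$. Since $\pi(S)\le\frac12$, we conclude that $T(1/4)\ge pe^{cd}/8$. ∎

## 7 Discussion

In the smallest overfitted Gaussian mixture, the priors that empty the spare component also defeat standard MCMC. The spare component fits noise at the limit of detectability, and there are many incompatible ways to do so.

Our lower bounds concern classes of Markov chains and the existence of bad starts. They do not exclude every polynomial-time sampler, nor a favorable specific initialization. For $\alpha=o(d)$ we prove only the weaker Proposition 5. We have not optimized the exponent in (1).

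Three further questions remain open: the critical window around $\alpha=d/2$, data with several true components, and the largest power of the likelihood for which the modes of Theorem 2 disappear.

## Appendix A. Proofs of auxiliary results

### A.1 Proof of Lemma 3

Given the allocations, with group sizes $n_1$ and $n_2$, the points $\theta$ and $\theta'$ are independent draws from the conjugate posterior.

If $n_2<\sqrt n$, then $w\sim\mathrm{Beta}(\alpha+n_2,\alpha+n_1)$ with $\alpha+n_2\le2\sqrt n$. Write $w$ as a ratio of Gamma variables. Since $n\epsilon=\sqrt{nd}$, Chernoff's inequality gives $\mathbb P(w\ge\epsilon/K)\le e^{-c\sqrt n}$. The case $n_1<\sqrt n$ is symmetric.

Otherwise $\Delta'-\Delta\sim\mathcal N(0,vI_d)$ with $v\le4/\sqrt n$. As $\sqrt n\ge d^3$, its norm exceeds $\eta$ with probability at most $e^{-c\sqrt n}$. ∎

### A.2 Proof of Lemma 4

Write $\mathbb P_n$ for the sample average. By [1, Theorem 2.1], for each fixed $p\ge2$ and with probability at least $1-e^{-d}$,
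$$\sup_{\|v\|=1}|\mathbb P_n\langle v,X\rangle^p-\mathbb E\langle v,X\rangle^p|\le C_p(\epsilon+d^{p/2}/n).$$
Together with the elementary case $p=1$, these deviations are $O(\epsilon)$ for all $p\le6$, w.h.p. This gives the first claim.

Put $v=w(1-w)$ and $b=1-2w$. Let $B$ be a centered Bernoulli$(w)$ variable, with cumulant generating function $\Lambda$. Since $B^2=v+bB$,
$$\log\frac{f_\theta(X)}{\varphi(X)}=\langle\bar\mu,X\rangle-\tfrac12\|\bar\mu\|^2+\Lambda(U)-\tfrac12vr,\qquad U=\langle\Delta,X-\bar\mu\rangle-\tfrac12br .$$
For all real $U$,
$$\Lambda(U)=\tfrac v2U^2+\tfrac{vb}6U^3+\tfrac{v(1-6v)}{24}U^4+O(|U|^5).$$
On $\Omega_K$, both $r$ and $\|\bar\mu\|$ are $O(\epsilon)$. Up to errors $O(\epsilon^{5/2})$, we therefore have
$$\mathbb P_nU^2=\mathbb P_n\langle\Delta,X\rangle^2+\tfrac14b^2r^2,\quad \mathbb P_nU^3=-\tfrac32br^2,\quad \mathbb P_nU^4=3r^2,\quad \mathbb P_n|U|^5=0 .$$
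Since $b^2=1-4v$, the terms in $r^2$ add up to $-v^2r^2/4$. Multiply by $n$ and use $n\epsilon^{5/2}=(d^5/n)^{1/4}\to0$. ∎

### A.3 Proof of Proposition 5

Lemma 2 and the estimates (4)–(6) remain valid, since their proofs use only $\alpha=O(d)$ and $n\ge d^6$. We choose large constants $\Lambda$, $r_0$ and $K$, in that order. Below, $C$ depends on none of them.

Let $N=\lceil e^{\Lambda d}\rceil$. By greedy packing, the sphere of radius $r_0$ contains two families of $N$ points $v$ such that all $4N$ points $\pm v$ are at mutual distance at least $12$. Fix one family, and define
$$S_v=\{\theta:\min_\pm\|\Delta\pm v\|\le5\},\qquad B_v=\Theta_K\cap\{\|\Delta-v\|\le0.01\},$$
$$A_v=(S_v\cap\Theta_K)\setminus\{\|\Delta-v\|\le4,\ t\ge1/K\}.$$
Put $U=\sum_vZ(B_v)^2$ and $U'=\sum_vZ(B_v)Z(A_v)$. We claim that w.h.p.
$$U\ge C^{-d}V^2N^{7/4},\qquad U'\le C^dV^2N^{5/4}.\tag{15}$$
By Lemma 2, it is enough to prove this for $\tilde Z$. There the integral over $\zeta$ lies in $[C^{-d},C^d]$ w.h.p., and $\int_0^Kt^{\alpha-1}dt=e^{o(d)}$.

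With independent standard Gaussians $g_0\in\mathbb R$ and $g_1\in\mathbb R^d$, the field $G=e^{-r/2}(H+g_0+\langle g_1,\Delta\rangle)$ has covariance $e^{-\|\Delta-\Delta'\|^2/2}$. By the Sudakov–Fernique inequality, its expected oscillation on a ball of radius $R$ is at most $2R\sqrt d$. Hence, for large $r_0$, w.h.p. $\hat H=H/\sqrt{\xi(r)}$ satisfies $|\hat H-G|\le\sqrt d$ on the shell $|\|\Delta\|-r_0|\le5$. On this shell, the weight $e^{\sqrt d\,tH-\frac d2t^2\xi(r)}$ is at most $e^{\hat H^2/2}$. By (8), it is at most $e^d$ when $t<1/K$.

*Lower bound on $U$.* Slepian's inequality gives $\max_vG(v)\ge0.99\sqrt{2\Lambda d}$ w.h.p. By Gaussian concentration and a union bound, w.h.p. $|G(\Delta)-G(v)|\le0.02\sqrt{2\Lambda d}$ on every $B_v$. So $\hat H\ge0.95\sqrt{2\Lambda d}$ on some $B_v$. Integrating over $t$ within $1/d$ of $0.95\sqrt{2\Lambda/\xi(r)}$ gives $\tilde Z(B_v)\ge C^{-d}VN^{0.9}$.

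*Upper bound on $U'$.* Let $M_v$ be the supremum of $|G|$ over $\{\|\Delta-v\|\le0.01\}$. Let $M_v'$ be its supremum over $\{4\le\|\Delta-v\|\le5\}\cup\{\|\Delta+v\|\le5\}$. With $Y_v=M_v^2+M_v'^2$,
$$\tilde Z(B_v)\tilde Z(A_v)\le C^dV^2e^{0.55Y_v}.$$
Now $\sqrt{Y_v}$ is the supremum of the Gaussian process $G(\Delta)\cos\beta+G(\Delta')\sin\beta$, whose variance is at most $1.01$. Its mean is at most $C\sqrt d$. Gaussian concentration gives $\mathbb Ee^{0.45Y_v}\le C^d$. Hence w.h.p.
$$\sum_ve^{0.55Y_v}\le\Big(\sum_ve^{0.45Y_v}\Big)^{11/9}\le C^dN^{11/9}.$$
This proves (15).

*Conclusion.* By (15) and Cauchy–Schwarz,
$$\sum_vZ(B_v)(Z(A_v)+V)\le U'+V\sqrt{NU}\le C^dN^{-3/8}U.$$
For large $\Lambda$, some $v$ therefore has $Z(A_v)+V\le e^{-2d}Z(B_v)$.

By (5) and (6), for large $K$ the part of the shell with $w\le\frac12$ that lies outside $\Theta_K$ has $Z$-mass at most $V$, w.h.p. The total mass $Z_{\rm tot}$ has mean at most $C^dn^{d/2}$, so also $Z_{\rm tot}e^{-c\sqrt n}\le V$ w.h.p.

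Up to relabeling, a Gibbs step can leave $S_v$ in only three ways: from $A_v$, from outside $\Theta_K$, or by a jump covered by Lemma 3 with $\eta=1$. Thus
$$Z_{\rm tot}\,\mathcal F_P(S_v)\le2Z(A_v)+3V\le e^{-d}Z(S_v).$$
The two families give two disjoint sets of this kind, and one of them has posterior mass at most $\frac12$. ∎
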